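\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,microtype}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{claim}[thm]{Claim}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{alg}{Algorithm}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\e}{\varepsilon}
\newcommand{\Kemb}{K_{\mathrm{emb}}}
\newcommand{\Kmet}{K_{\mathrm{met}}}
\newcommand{\dist}{\mathrm{dist}}

\title[Optimal root finding from edge lengths]{Optimal root finding in one-dimensional
nearest neighbor trees, from edge lengths alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study root finding in the random nearest neighbor tree on the circle, in which uniform points
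arrive one at a time and each is joined to the closest earlier point. Brandenberger, Marcussen,
Mossel and Sudan showed that, given the embedded unlabeled tree, the smallest \emph{confidence set}
containing the root with probability $1-\e$ has size $\Theta(\log(1/\e)/\log\log(1/\e))$.

We determine this size to within one vertex for all small $\e$. The least error probability with
$K$ candidates is of order $\pi^K/((K+1)!\sqrt K)$, and a linear-time algorithm achieves this
order. We then show that the embedding is not needed. As the tree grows, the positions of its
vertices can be recovered from the edge lengths alone. Consequently, for every $\e$, metric root
finding has exactly the same optimal confidence set size as embedded root finding, and a
quadratic-time algorithm attains it.
\end{abstract}

\maketitle

\section{Introduction}

A network that has grown one vertex at a time is often observed only once, with no record of the
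order of arrival. \emph{Network archaeology} asks how much of that order can be inferred from the
snapshot. Its most studied problem is to locate the first vertex, which Bubeck, Devroye and
Lugosi~\cite{BDL} showed can be done with boundedly many guesses in uniform and preferential
attachment trees.

Brandenberger, Marcussen, Mossel and Sudan~\cite{BMMS} brought this problem to a geometric model,
the random nearest neighbor tree. In dimension one they found the number of guesses needed up to
a constant factor, assuming that the position of every vertex is known. We strengthen their
theorem in two ways: we find this number up to an additive error of one, and we show that it is
unchanged when only the edge lengths are known.

\subsection*{Random nearest neighbor model}
Let $X_1,X_2,\dots$ be independent uniform points on the circle $\T^1$ of length one. Vertex $i$
sits at $X_i$, and each $i\geq2$ is joined to its \emph{parent}, the vertex $j<i$ minimizing the
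circular distance $\dist(X_i,X_j)$. The tree $T_n$ on the first $n$ vertices is the
\emph{$1$-NN tree}, and vertex $1$ is its \emph{root}. We write $T_n^\circ$ for $T_n$ with the
labels removed.

\subsection*{Network archaeology and root finding}
We use two of the three versions of the problem defined in~\cite{BMMS}.

\begin{defn}\label{def:rf}
An \emph{embedded} algorithm receives $T_n^\circ$ with the positions of its vertices. A
\emph{metric} algorithm receives $T_n^\circ$ with the lengths of its edges. Either may be
randomized, and returns a set $H_n$ of vertices. For $\e\in(0,1)$, let $\Kemb(\e)$, respectively
$\Kmet(\e)$, be the least $K$ for which some embedded, respectively metric, algorithm satisfies
\[
 |H_n|\leq K\qquad\text{and}\qquad \liminf_{n\to\infty}\P\{1\in H_n\}\geq1-\e .
\]
Let $p_K$ be the infimum of $\limsup_n\P\{1\notin H_n\}$ over embedded algorithms with
$|H_n|\leq K$.
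\end{defn}

Theorem~1.1 of~\cite{BMMS} states that $\Kemb(\e)=\Theta(\log(1/\e)/\log\log(1/\e))$, with an
algorithm running in time $O(n^2+\log^2(1/\e))$. The metric algorithm of that paper gives
$\Kmet(\e)=O(1/\e)$. To state our first result, set
\[
 a_K=\frac{\pi^K}{(K+1)!\,\sqrt K}\qquad\text{and}\qquad k(\e)=\min\{K\geq1:3a_K\leq\e\}.
\]

\begin{thm}\label{thm:sharp}
There is a constant $c>0$ such that the following holds for the $1$-NN model and every $K\geq1$.
An $O(n)$-time embedded algorithm returns at most $K$ vertices and satisfies
$\P\{1\notin H_n\}\leq3a_K$ for every $n$. Conversely, every embedded algorithm returning at most
$K$ vertices satisfies $\liminf_n\P\{1\notin H_n\}\geq c\,a_K$. In particular, for all
sufficiently small $\e$,
\[
 \Kemb(\e)\in\{k(\e)-1,\ k(\e)\}.
\]
\end{thm}

In terms of the Lambert function $W$, this gives
\begin{equation}\label{eq:lambert}
 \Kemb(\e)=\frac{\log(1/\e)}{W\big(\log(1/\e)/(e\pi)\big)}+O(1)
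 =(1+o(1))\frac{\log(1/\e)}{\log\log(1/\e)} .
\end{equation}
Our second result says that withholding the positions costs nothing.

\begin{thm}\label{thm:metric}
For the $1$-NN model and every $K\geq1$, an $O(n^2)$-time metric algorithm returns at most $K$
vertices and satisfies $\lim_n\P\{1\notin H_n\}=p_K$. Hence $\Kmet(\e)=\Kemb(\e)$ for every
$\e\in(0,1)$.
\end{thm}

The reason is that the edge lengths determine the geometry in the limit.

\begin{thm}\label{thm:recon}
Given $T_n^\circ$ and its edge lengths, an $O(n^2)$-time algorithm computes a point
$\widehat X_{v,n}\in\T^1$ for each vertex $v$ such that, almost surely,
\[
 \min_{\phi}\ \max_{v\leq n}\ \dist\big(\phi(\widehat X_{v,n}),X_v\big)\longrightarrow0
 \qquad\text{as }n\to\infty,
\]
where $\phi$ ranges over the isometries of $\T^1$.
\end{thm}

\subsection{Challenges and proof ideas}
We start from an observation of~\cite{BMMS}: the root is \emph{uncovered}, meaning that no edge
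passes over it, and the uncovered vertices form a path. The algorithm of~\cite{BMMS} returns the
uncovered vertices near a long edge. To locate the optimal size within one vertex, we need the
error probability up to a constant factor, and we use the spacing of the whole path to get it.

The two ends of the uncovered path converge to the same point of the circle. Cut the circle
there, and consider $K+1$ consecutive uncovered vertices at positions $z_0<\dots<z_K$ in $(0,1)$.
Their density is at most a constant times $\prod(1-z_i)^{-1}$ if the leftmost one is the root, and
at most a constant times $\prod z_i^{-1}$ if the rightmost one is. A set of $K$ consecutive
vertices has to omit one of the two. As in the Bhattacharyya bound for hypothesis testing, the
cost of this choice is governed by the geometric mean of the two products. The constant $\pi$
appears as $\int_0^1(z(1-z))^{-1/2}\,dz$.

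In the metric setting we do not know whether an edge points left or right, and a tree has no
cycles whose lengths could reveal this. We use subtree sizes instead. Each subtree fills an arc of
the circle, and the length of that arc is the limiting fraction of vertices in the subtree. The
arc under an edge is tiled by some of the subtrees at its two endpoints, and knowing which ones
tells us the directions. This is a subset sum problem with infinitely many terms. Two edges of
similar length at a vertex must point in opposite directions, and this rule leaves fewer than
$\delta^{-0.91}$ candidate subsets at resolution $\delta$. The possible sums therefore form a null
set, from which we deduce that the solution is unique.

\subsection*{A note on the scope of the results}
All our results concern dimension one, and we do not improve the bounds of~\cite{BMMS} for
$d\geq2$. The upper bound in Theorem~\ref{thm:sharp} holds for every $n$.
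Theorems~\ref{thm:metric} and~\ref{thm:recon} concern the limit $n\to\infty$, as does
Definition~\ref{def:rf}, and we prove no rate of convergence for them.

\subsection{Related work}
The nearest neighbor tree goes back to Steele~\cite{Ste}. Lichev and Mitsche~\cite{LM} studied its
combinatorial structure and asked about finding its root, and Aldous~\cite{Ald} studied the regions
filled by subtrees in a planar version. The closest work to ours is~\cite{BMMS}. Besides the
uncovered path, we take from it the plan of proving a lower bound by comparing posterior
probabilities along a path, which in turn follows~\cite{BDL}. For comparison, the optimal size in
uniform attachment trees is $\exp(\Theta(\sqrt{\log(1/\e)}))$~\cite{BDL,AFKLT}. The product in
Claim~\ref{claim:shuffle} is a weighted analogue of the rumor centrality of Shah and
Zaman~\cite{SZ}.

Splitting an interval repeatedly and keeping the longer piece is a classical scheme. The
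$\mathrm{Beta}(2,2)$ law of its limit is known (see~\cite{CGZ,DLS}), and we include a short
verification. Recovering points on a line or circle from some of their distances is studied
in~\cite{BT,GIMPS}. There the graph of known distances has many cycles, whereas ours is a tree.

\subsection{Notation}
Let $T_\infty=\bigcup_nT_n$. An edge $e$ has length $\ell(e)<1/2$, and $I_e$ is the open arc of
that length between its endpoints. We write $|J|$ for the length of an arc $J$, and ``right'' means
clockwise. Null events, such as ties between distances, are discarded. Logarithms are natural
unless a base is shown, and running times count operations on real numbers.

\subsection{Organization}
Section~\ref{sec:gaps} describes how the tree grows between two neighboring points.
Section~\ref{sec:sharp} proves Theorem~\ref{thm:sharp}, and Section~\ref{sec:metric} proves
Theorems~\ref{thm:recon} and~\ref{thm:metric}. Section~\ref{sec:open} lists open questions.

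\section{Warm-up: Gaps and their boundary points}\label{sec:gaps}

The points $X_1,\dots,X_m$ cut the circle into $m$ open arcs, the \emph{gaps} of $T_m$. The only
gap of $T_1$ has vertex $1$ at both ends. A new vertex connects to the nearer end of the gap in
which it lands. It thus splits the gap in two, and the shorter piece is the arc of the new edge.

Given $X_1,\dots,X_m$, the later points landing in each gap form a sequence of independent uniform
points of that gap. These sequences are independent of one another, and each determines the edges
created in its gap. The same is true when $m$ is a finite stopping time.

\begin{defn}[Boundary point]
Start from a gap $J$. Whenever a vertex lands in the current gap, take a \emph{step}: replace the
current gap by its longer piece. Each step independently moves a uniformly chosen end inward by a
$\mathrm{Unif}(0,1/2)$ fraction of the current length. So both ends move infinitely often, and the
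gaps shrink to a point $\beta(J)$ interior to all of them. We call it the \emph{boundary point}
of~$J$.
\end{defn}

At every later time the current gap is a gap of the tree, and its boundary point is still
$\beta(J)$.

\begin{lem}\label{lem:gap}
Let $J$ be a gap of $T_m$.
\begin{enumerate}
\item[(i)] No edge created in $J$ passes over $\beta(J)$. Each vertex landing in $J$ is joined, by
such edges, to the end of $J$ on its own side of $\beta(J)$.
\item[(ii)] The path in \textup{(i)} has total length at most $|J|$.
\item[(iii)] Given $X_1,\dots,X_m$, the boundary points of the gaps are independent. When $J$ is
rescaled to $(0,1)$, the point $\beta(J)$ has density $\psi(x)=6x(1-x)$.
\end{enumerate}
\end{lem}

\begin{proof}
The successive positions of either end form a path in $T_\infty$ converging to $\beta(J)$. The
arcs of the edges of these two paths are the discarded pieces. Any other vertex in $J$ lands in a
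discarded piece, and is joined within that piece to one of its ends. This proves (i).

If a vertex lands in a gap of length $g$ and creates an edge of length $\ell$, then both new gaps
have length at most $g-\ell$. Its children therefore land in gaps of length at most $g-\ell$.
Summing along the path gives (ii).

In (iii), independence was noted above. Let $U$ be uniform on $(0,1)$. Conditioning on the first
step shows that the rescaled law is invariant under the random map that sends $x$ to $U+(1-U)x$ if
$U<1/2$, and to $Ux$ otherwise. Compositions of these maps shrink $[0,1]$ to a point, so there is
only one invariant law on $[0,1]$. For $x\leq1/2$,
\[
 \int_0^x\psi\Big(\frac{x-t}{1-t}\Big)\frac{dt}{1-t}+\int_{1/2}^1\psi\Big(\frac xt\Big)\frac{dt}t
 =3x^2+(6x-9x^2)=\psi(x),
\]
and the case $x\geq1/2$ follows by symmetry.
\end{proof}

\section{Sharp bounds for the confidence set size in 1D}\label{sec:sharp}

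In this section we prove Theorem~\ref{thm:sharp}. We first give two descriptions of the law of the
uncovered path, one for each bound.

\subsection{Structural aspects of the uncovered path}
Follow the steps starting from the gap of $T_1$. We call the current gap the \emph{outer gap}, and
write $\beta_*$ for its boundary point. The outer gap is the part of the circle not yet reached by
any edge. The root and the vertices that land in the outer gap are the uncovered vertices
of~\cite{BMMS}. They form a path $\U_n\subseteq T_n$, which each step extends to the left or to
the right.

No edge passes over $\beta_*$. Cutting the circle there gives each vertex $v$ a position
$Z_v\in(0,1)$ and preserves all edge lengths. In these coordinates $\U_n$ is the path from the
leftmost to the rightmost vertex of $T_n$, and positions increase along it.

\begin{lem}\label{lem:density}
Consider the root and the next $K$ uncovered vertices to its right in $T_\infty$. Their positions
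$z_0<\dots<z_K$ in $(0,1)$ have joint density at most $\frac32\prod_{i=0}^K(1-z_i)^{-1}$.
\end{lem}

\begin{proof}
Stop at the $K$th step to the right. Fix the number $t$ of steps taken and their directions, and
let $g_0=1,g_1,\dots,g_t$ be the successive lengths of the outer gap. Step $h$ has density
$1/g_{h-1}$ on lengths below $g_{h-1}/2$, in either direction. By Lemma~\ref{lem:gap}(iii), the
location of $\beta_*$ in the last gap has conditional density at most $3/(2g_t)$.

Change variables from the step lengths and this location to the positions in $(0,1)$ of the $t+1$
vertices. The change is affine with determinant $\pm1$. Since $g_t\geq1-z_K$, the density of this
history is at most
\[
 \frac{3}{2(1-z_K)}\prod_{h=0}^{t-1}\frac1{g_h}.
\]

Now consider a sequence of independent uniform points in $(0,1)$. Record the first point and each
new minimum or maximum, and stop at the $K$th new maximum. Each record is uniform on the complement
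of the current range, so the same history has density exactly $\prod_{h<t}g_h^{-1}$ in this
process. Summing over $t$ and the directions, and integrating out the minima, therefore gives the
joint density of the first point and the next $K$ maxima. That density is
$\prod_{i<K}(1-z_i)^{-1}$.
\end{proof}

For the second description, consider a path with vertices $0,\dots,N$ from left to right, at
distances $0=x_0<\dots<x_N<1$ along the path from its left end. For a subpath $[i,j]$, put
$g(i,j)=1-(x_j-x_i)$.

\begin{defn}[Growth orders]\label{def:orders}
A \emph{growth order from $r$} is a sequence of subpaths from $[r,r]$ to $[0,N]$, each obtained
from the previous one by adding an edge. It is \emph{valid} if each added edge is shorter than the
value of $g$ just after it is added. Its \emph{weight} is the product of $1/g(i,j)$ over all its
subpaths except the last. Let $\Lambda(r)$ be the total weight of the valid orders from $r$.
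\end{defn}

Let $Y_N$ be the embedded unlabeled path formed by the first $N+1$ uncovered vertices. Validity
says that each step takes less than half of the outer gap. So the joint density of the distances
$(x_1,\dots,x_N)$ in $Y_N$ and the index $r$ of the root is $\Lambda(r)$. The location of the left
end is uniform and independent of these. Thus the best $K$ guesses for the root given $Y_N$ are
the $K$ vertices with largest $\Lambda$. Write $p_{K,N}$ for their error probability. In
particular,
\begin{equation}\label{eq:bayes}
 p_{K,K}=\int_{0<x_1<\dots<x_K<1}\ \min_{0\leq r\leq K}\Lambda(r)\,dx .
\end{equation}

\begin{lem}\label{lem:genie}
For all $K,N\geq1$, every embedded algorithm returning at most $K$ vertices satisfies
$\liminf_n\P\{1\notin H_n\}\geq p_{K,N}$.
\end{lem}

\begin{proof}
Let $\sigma$ be the order in which the vertices of $Y_N$ arrive, and let $\tau$ be the arrival time
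of the last one. They cut the circle into $N+1$ arcs. Let $M_n$ be the vector counting the other
vertices of $T_n$ in each arc.

On $\{\tau\leq n\}$, conditioning on $(Y_N,\sigma,M_n)$ restricts only the arcs in which the other
points fall. So the points within the arcs, listed in order of arrival, are independent and
uniform. Each arrives after both ends of its arc, and hence these lists and $Y_N$ determine the
embedded tree $T_n^\circ$. Its conditional law therefore does not depend on $\sigma$.

Given the process up to time $\tau$, the vector $M_n$ is a fixed vector with sum $\tau-N-1$ plus a
multinomial vector with $n-\tau$ trials, whose probabilities are the arc lengths. By the local
limit theorem, its total variation distance from the multinomial law with $n-N-1$ trials and the
same probabilities tends to zero. The latter law depends only on $Y_N$.

By dominated convergence, $(Y_N,\sigma,T_n^\circ)$ is therefore within $o(1)$ in total variation of
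a triple in which the tree is simulated from $Y_N$ alone. Running the algorithm on the simulated
tree is a way of making $K$ guesses from $Y_N$, so it fails with probability at least $p_{K,N}$.
\end{proof}

\subsection{Algorithm and upper bound on the confidence set size}

\begin{alg}\label{alg:embedded}
The input is $K$ and the embedded tree $T_n^\circ$.

\smallskip\noindent\textbf{Step 1: Cutting the circle.} Find the uncovered path $u_0,\dots,u_N$,
listed from left to right. If $N<K$, return all of it. Otherwise, sample a point of the outer gap
from the rescaled density $\psi$ and cut the circle there. Let $z_0<\dots<z_N$ be the resulting
positions in $(0,1)$.

\smallskip\noindent\textbf{Step 2: Choosing a window.} For $0\leq j\leq N-K$, compute
$S_j=\sum_{i=j}^{j+K}\log\frac{z_i}{1-z_i}$. Let $j_*$ be the number of $j$ with $S_j\leq0$.
Return $u_{j_*},\dots,u_{j_*+K-1}$.
\end{alg}

\begin{lem}\label{lem:upper}
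For all $n,K\geq1$, Algorithm~\ref{alg:embedded} returns at most $K$ vertices, misses the root with
probability at most $3a_K$, and runs in $O(n)$ time.
\end{lem}

\begin{proof}
\textsc{Correctness.} By Lemma~\ref{lem:gap}(iii), the sampled point has the conditional law of
$\beta_*$ given $X_1,\dots,X_n$. So we may assume that it equals $\beta_*$. Suppose that the root
$u_r$ is missed. The sums $S_j$ increase with $j$. If $r<j_*$, then $r\leq N-K$ and $S_r\leq0$. If
$r\geq j_*+K$, then $S_{r-K}>0$.

Write $S=\sum_{i=0}^K\log\frac{z_i}{1-z_i}$, where now the $z_i$ are as in
Lemma~\ref{lem:density}. By reflection symmetry the error probability is at most $2\P\{S\leq0\}$,
and the lemma bounds this by
\[
 3\int_{0<z_0<\dots<z_K<1}\mathbf 1_{\{S\leq0\}}\,e^{S/2}\prod_{i=0}^K\frac{dz_i}{\sqrt{z_i(1-z_i)}}
 =\frac{3\pi^{K+1}}{(K+1)!}\int_{-\infty}^0e^{y/2}f(y)\,dy .
\]
Here $f$ is the density of $S$ when the $z_i$ are independent with density
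$1/(\pi\sqrt{z(1-z)})$. In that case each summand has density $1/(2\pi\cosh(y/2))$, with
characteristic function $1/\cosh(\pi t)$. Fourier inversion, the substitution
$\cos\theta=1/\cosh(\pi t)$, and the bound $\cos\theta\leq e^{-\theta^2/2}$ give
\[
 \sup f\leq\frac1{2\pi}\int_\R\frac{dt}{\cosh^{K+1}(\pi t)}
 =\frac1{2\pi^2}\int_{-\pi/2}^{\pi/2}\cos^K\theta\,d\theta\leq\frac1{2\pi^2}\sqrt{\frac{2\pi}K}.
\]
Since $\int_{-\infty}^0e^{y/2}dy=2$, the error probability is at most $3\sqrt{2/\pi}\,a_K\leq3a_K$.

\textsc{Confidence set size.} At most $K$ vertices are returned in either step.

\textsc{Runtime.} One traversal, adding up the signed lengths of the edges, unrolls the tree onto
the line. The uncovered path joins the two extreme vertices. Each $S_j$ is a difference of two
prefix sums. All of this takes $O(n)$ time.
\end{proof}

\subsection{Lower bound on the confidence set size}
By Lemma~\ref{lem:genie}, it suffices to bound~\eqref{eq:bayes} from below.

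\medskip\noindent\textbf{The path configurations.} Take $N=K$ and write $s=1-x_K$. Call the path
\emph{regular} if
\begin{equation}\label{eq:regular}
 x_{i+1}-x_i<\min\{x_i+s,\ 1-x_{i+1}\}\qquad\text{for all }0\leq i<K .
\end{equation}
Adding the edge from $i$ to $i+1$ leaves $g\geq1-x_{i+1}$ if it is added on the right, and
$g\geq x_i+s$ if it is added on the left. So every growth order of a regular path is valid.

\begin{claim}\label{claim:shuffle}
For a regular path,
\[
 \min_r\Lambda(r)\geq\min\Big\{\prod_{h=1}^{K-1}\frac1{1-x_h},\ \prod_{h=1}^{K-1}\frac1{x_h+s}\Big\}.
\]
\end{claim}

\begin{proof}
Let $V(i,j)$ be the total weight of the ways to extend $[i,j]$ to $[0,K]$. Then $V(0,K)=1$, and
otherwise $V(i,j)=(V(i-1,j)+V(i,j+1))/g(i,j)$, omitting terms that are out of range. Put
\[
 Q(i,j)=\prod_{h=1}^{i}\frac1{x_h+s}\prod_{h=j}^{K-1}\frac1{1-x_h}.
\]
Then $Q(0,K)=1$. For $(i,j)\neq(0,K)$, with the same convention,
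\[
 \frac{Q(i-1,j)+Q(i,j+1)}{Q(i,j)}=(x_i+s)\mathbf 1_{\{i>0\}}+(1-x_j)\mathbf 1_{\{j<K\}}
 \geq x_i+1-x_j=g(i,j).
\]
Downward induction on $j-i$ gives $V\geq Q$, so $\Lambda(r)\geq Q(r,r)$. The ratio
$Q(r+1,r+1)/Q(r,r)=(1-x_r)/(x_{r+1}+s)$ decreases in $r$. Hence $Q(r,r)$ is smallest at $r=0$ or
$r=K$. As $x_0=0$ and $x_K+s=1$, these two values are the products in the claim.
\end{proof}

For $0<s\leq1/100$, consider the probability density
\[
 \rho_s(x)=\frac1{\kappa_s\sqrt{(x+s)(1-x)}}\quad\text{on }(0,1-s),
 \qquad\kappa_s=\pi-4\arctan\sqrt s\in[5/2,\pi].
\]
Under $\P_s$, let $x_1<\dots<x_{K-1}$ be the order statistics of $K-1$ independent samples from
$\rho_s$, and put $R=\sum_{h=1}^{K-1}\log\frac{x_h+s}{1-x_h}$. The minimum in
Claim~\ref{claim:shuffle} equals $e^{-|R|/2}\prod_h\kappa_s\rho_s(x_h)$. Therefore
\begin{equation}\label{eq:tilt}
 p_{K,K}\geq\frac{e^{-1/2}}{(K-1)!}\int_0^{1/100}\kappa_s^{K-1}\,
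 \P_s\{|R|\leq1\text{ and the path is regular}\}\,ds .
\end{equation}

We use two classical facts. By Wintner's theorem, a convolution of symmetric unimodal densities is
symmetric and unimodal~\cite{DJ}. By the Kolmogorov--Rogozin inequality~\cite{Rog}, there is an
absolute constant $C_0$ such that a sum of $m$ independent variables, each with density at most
$1$, lies in $[-1,1]$ with probability at most $C_0/\sqrt m$.

\begin{claim}\label{claim:regular}
There is a constant $A>0$ such that, for all large $K$ and all $s\in[A/K^2,2A/K^2]$, the
probability in~\eqref{eq:tilt} is at least $1/(18\sqrt K)$.
\end{claim}

\begin{proof}
The variable $R$ is a sum of $K-1$ independent terms with density $1/(2\kappa_s\cosh(y/2))$ on
$|y|\leq\log(1/s)$. This is a symmetric truncation of a symmetric unimodal law of variance $\pi^2$.
Chebyshev's inequality gives $\P_s\{|R|\leq2\pi\sqrt K\}\geq3/4$, and then unimodality gives
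\[
 \P_s\{|R|\leq1\}\geq\frac3{8\pi\sqrt K}\geq\frac1{9\sqrt K}.
\]

Let $D_j=\{x:2^{j/2}s<x+s<2^{(j+1)/2}s\}$, for those integers $j\geq0$ with $2^{(j+1)/2}s\leq1$.
If $x_{i+1}-x_i\geq x_i+s$ for some $i$, then $(x_i,x_{i+1})$ contains some $D_j$, which thus holds
no sample point. The other way for~\eqref{eq:regular} to fail is the mirror image of this one under
$x\mapsto1-s-x$, a map that preserves $\rho_s$ and $|R|$.

Let $q_j=\int_{D_j}\rho_s$. Since $\rho_s(x)\geq1/(\pi\sqrt{x+s})\geq1/\pi$ and $|D_j|<0.3$, we
have
\[
 2^{j/4}\sqrt s/9\leq q_j\leq4/5 .
\]
By the lower bound, $D_j$ holds no sample point with probability at most
$\exp(-2^{j/4}\sqrt A/18)$. Conditioned on this, the unordered terms of $R$ are still independent.
By the upper bound, their density is at most $5/(2\kappa_s)\leq1$. Hence
\[
 \P_s\{|R|\leq1\text{ and the path is not regular}\}
 \leq\frac{2C_0}{\sqrt{K-1}}\sum_{j\geq0}\exp\big(-2^{j/4}\sqrt A/18\big).
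\]
For a large enough absolute constant $A$, this is at most $1/(18\sqrt K)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The upper bound is Lemma~\ref{lem:upper}. For $s\leq2A/K^2$ and large $K$, we have
$\kappa_s^{K-1}\geq(\pi-4\sqrt{2A}/K)^{K-1}\geq c'\pi^K$ with $c'>0$ constant. By~\eqref{eq:tilt}
and Claim~\ref{claim:regular},
\[
 p_{K,K}\geq\frac{e^{-1/2}}{(K-1)!}\cdot\frac A{K^2}\cdot\frac{c'\pi^K}{18\sqrt K}\geq c\,a_K .
\]
Paths whose edges are all sufficiently short are regular, so $p_{K,K}>0$ for every $K$. After
decreasing $c$, the bound holds for all $K\geq1$. Lemma~\ref{lem:genie} now gives the lower bound.

Let $k=k(\e)$, which tends to infinity as $\e\to0$. For small $\e$,
\[
 c\,a_{k-2}\geq\frac{ck}\pi\,a_{k-1}>\frac{ck}{3\pi}\,\e>\e .
\]
So $k-2$ vertices do not suffice, while $k$ vertices do.
\end{proof}

To obtain~\eqref{eq:lambert}, note that $\log(1/a_K)=K\log(K/(e\pi))+O(\log K)$ by Stirling's
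formula. The function $x\log(x/(e\pi))$ has derivative asymptotic to $\log x$, and it takes the
value $L$ at $x=L/W(L/(e\pi))$.

\section{Metric root finding in 1D}\label{sec:metric}

We now assume that only the edge lengths are given. We derive an identity for each edge, show that
it determines the directions of the neighboring edges, and then apply an optimal root finding rule
to the recovered path.

\subsection{Structural information}
For an edge $uv$ of $T_\infty$, the \emph{branch} from $u$ through $v$ is the component containing
$v$ after this edge is deleted. Each edge at $u$ leaves $u$ on one of two \emph{sides}, left or
right.

\begin{lem}\label{lem:branches}
The following hold almost surely.
\begin{enumerate}
\item[(i)] The branch from $u$ through $v$ consists of the vertices in an open arc $A(u,v)$. The
ends of this arc are the boundary points of the two gaps formed when the edge $uv$ is created.
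\item[(ii)] Of two edges leaving $u$ on the same side, the later is less than half as long as the
earlier.
\item[(iii)] Let $J$ be a gap of $T_m$, $m\geq2$, with $u$ as an end. Then $u$ has infinitely many
children $y_1,y_2,\dots$ in $J$, listed in order of arrival. Let $J_k$ be the gap on the far side
of $y_k$ from $u$ when $y_k$ arrives, and let $b_k=\beta(J_k)$. Then $b_1=\beta(J)$, $b_k\to X_u$,
and $A(u,y_k)$ is the part of $J$ between $b_{k+1}$ and $b_k$.
\end{enumerate}
\end{lem}

\begin{proof}
For (i), suppose that $v$ is the later endpoint. Its descendants land in the two gaps formed at its
arrival. By Lemma~\ref{lem:gap}(i), they are exactly the vertices between $v$ and the two boundary
points. The other branch occupies the complementary arc.

For (ii), once an edge of length $\ell$ leaves $u$ on some side, the gap on that side has length at
most $\ell$. A later child of $u$ in this gap lands in its nearer half.

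For (iii), follow the steps starting from $J$. The current gap keeps $u$ as an end until the first
step that moves this end. That step is the arrival of $y_1$, and it makes $J_1$ the current gap.
So $\beta(J)=b_1$. The same argument for the gap $I_{uy_k}$ shows that $y_{k+1}$ exists and that
$\beta(I_{uy_k})=b_{k+1}$. Now (i) identifies $A(u,y_k)$, and (ii) gives $b_k\to X_u$.
\end{proof}

Fix an edge $e=uv$. Let $E(e)$ be the set of edges that share an endpoint with $e$ and are shorter
than $e$. For $f\in E(e)$, let $A_f$ be the arc of the branch through $f$ leading away from $e$.
These arcs are disjoint and have positive length. For $S\subseteq E(e)$, put
$\mu(S)=\sum_{f\in S}|A_f|$.

Let $S(e)$ consist of the edges in $E(e)$ that leave the shared endpoint on the same side as $e$.
These are the edges from $u$ and $v$ to their children in $I_e$. By
Lemma~\ref{lem:branches}(iii), their arcs fill the two parts of $I_e$ on either side of
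$\beta(I_e)$, up to a countable set. This gives the identity
\begin{equation}\label{eq:tiling}
 \mu(S(e))=\ell(e).
\end{equation}

\begin{defn}[Admissible sets]
Two edges with a common endpoint are \emph{close} if the ratio of their lengths lies in $(1/2,2)$.
A subset of a set $F$ of edges is \emph{admissible} if it contains exactly one edge from each close
pair in $F$.
\end{defn}

By Lemma~\ref{lem:branches}(ii), close edges lie on opposite sides of their common endpoint. So
$S(e)$ is an admissible subset of $E(e)$.

\begin{lem}\label{lem:null}
Almost surely, for every edge $e$, the set $\Sigma_e=\{\mu(S):S\subseteq E(e)\text{ admissible}\}$
has Lebesgue measure zero.
\end{lem}

\begin{proof}
Condition on $X_1,\dots,X_m$, where $e=uv$ is an edge of $T_m$. Consider a gap of length $g$ at
$u$. A point of this gap at distance $\ell<g/2$ from $u$ is a child of $u$ exactly when it is the
first to land in the part of the gap within $2\ell$ of $u$. So the distances of the children have
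intensity $1/(2\ell)$. For $\ell'<\ell/2$, the presence of a child at distance $\ell$ does not
affect the sequence of points within $2\ell'$ of $u$. The pair intensity is thus $1/(4\ell\ell')$
for $\ell'<\ell/2$, and it is zero for $\ell/2<\ell'<\ell$.

In the coordinate $\log(1/\ell)$, the children in this gap therefore form a point process on a
half-line with intensity $1/2$ and pair intensity at most $1/4$. The two gaps at $u$ give
independent processes. Among the edges at $u$ created after time $m$ with $\log(1/\ell)\leq t$,
the number on each side has mean $t/2+O(1)$. The number of close pairs has mean
$\frac14(2\log2)t+O(1)$.

The second moments of these counts are at most those for two independent Poisson processes with
the same intensities, so their variances are $O(t)$. Apply Chebyshev's inequality and the
Borel--Cantelli lemma along the squares $t=1,4,9,\dots$, and use monotonicity in between. Almost
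surely, there are $t/2+o(t)$ edges on each side and $(\log2)t/2+o(t)$ close pairs. The same holds
at $v$. Including the edges of $T_m$ and excluding those not in $E(e)$ changes the counts by
$O(1)$.

No three edges at a vertex are pairwise close, as two of them lie on the same side. Hence close
edges are consecutive in order of length, and the closeness graph is a union of paths. On the
edges of $E(e)$ with $\log(1/\ell)\leq t$, it has $2t+o(t)$ nodes and $(\log2)t+o(t)$ links, and so
$(2-\log2)t+o(t)$ components. An admissible set has two possible restrictions to each component.
Since $(2-\log2)\log2=0.905\ldots$, it has at most $\exp(0.91t)$ possible restrictions to these
edges when $t$ is large.

On each of the four sides, the last edge with $\log(1/\ell)\leq t$ has length $\exp(-t+o(t))$,
because the number of such edges is $t/2+o(t)$. By Lemma~\ref{lem:branches}(iii), the arcs $A_f$ of
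all shorter edges on that side lie under this edge. Thus $\Sigma_e$ is covered by at most
$\exp(0.91t)$ intervals of length $\exp(-t+o(t))$. Let $t\to\infty$.
\end{proof}

\begin{lem}\label{lem:unique}
Almost surely, for every edge $e$, the only admissible $S\subseteq E(e)$ with $\mu(S)=\ell(e)$ is
$S(e)$.
\end{lem}

\begin{proof}
Fix $m\geq2$ and let $e=uv$ be the edge created at time $m$. Call an admissible $S$ with
$\mu(S)=\ell(e)$ a \emph{solution}. Fix a gap $J$ of $T_m$ at $u$, with $y_k,J_k,b_k$ as in
Lemma~\ref{lem:branches}(iii). We first show that, almost surely, every solution contains all or
none of the edges $uy_k$.

Fix $k\geq2$. Condition on the process up to the arrival of $y_k$, and on the sequences of later
points in all the gaps at that time except $J_k$. By Lemma~\ref{lem:gap}(iii), the distance $B$
from $u$ to $b_k$ along $J$ has a conditional density. One end of $J_k$ is $y_k$, and the other is
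$y_{k-1}$ or a descendant of it. So every vertex landing in $J_k$ belongs to the branch through
$y_k$ or through $y_{k-1}$, and none is adjacent to $u$ or $v$. It follows that the conditioning
determines the lengths of all edges at $u$ and $v$, and hence the admissible sets. It also
determines all the arcs $A_f$, except for the common end $b_k$ of $A(u,y_{k-1})$ and $A(u,y_k)$.

If $S$ contains $uy_k$ but not $uy_{k-1}$, then $\mu(S)=B+\gamma(S)$, where $\gamma(S)$ is
determined by the conditioning. The set of values $\gamma(S)$ for such admissible $S$ is also
determined by the conditioning. It lies in a translate of $\Sigma_e$, so it is almost surely null.
Since $B$ has a conditional density, almost surely none of these sets is a solution. The same
argument, with $-B$ in place of $B$, applies to sets containing $uy_{k-1}$ but not $uy_k$. A union
over $k$ proves the assertion, which likewise holds for the other gap at $u$ and for both gaps
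at~$v$.

Now cut the circle into $2m$ pieces at $X_1,\dots,X_m$ and at the boundary points of the gaps of
$T_m$. Ignore countable sets. By Lemma~\ref{lem:branches}(i), each arc $A_f$ with $f$ in $T_m$ is a
union of pieces. By part (iii) of that lemma, $\bigcup_kA(u,y_k)$ is a piece. So for every solution
$S$, the set $\bigcup_{f\in S}A_f$ is a union of pieces. So is $I_e$, and the two sets have equal
length.

The $2m$ cut points have a joint density by Lemma~\ref{lem:gap}(iii). Hence the vector of piece
lengths has a density on the simplex, and almost surely different unions of pieces have different
lengths. Thus $\bigcup_{f\in S}A_f=I_e=\bigcup_{f\in S(e)}A_f$. The arcs $A_f$ are disjoint and
have positive length, so $S=S(e)$.
\end{proof}

\subsection{Recovering the embedding}
The algorithm solves~\eqref{eq:tiling} approximately, with subtree sizes in place of arc lengths.

\begin{alg}\label{alg:layout}
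The input is $T_n^\circ$ with its edge lengths.

\smallskip\noindent\textbf{Step 1: Solving the subset sums.} For each edge $e$, consider the edges
of $T_n$ that share an endpoint with $e$ and are shorter than $e$. Let $E_n(e)$ consist of the
$\lceil\frac12\log_2n\rceil$ longest of them, or all of them if there are fewer. For
$S\subseteq E_n(e)$, let $\mu_n(S)$ be the fraction of vertices separated from $e$ by deleting $S$.
Let $S_n(e)$ be an admissible subset of $E_n(e)$ minimizing $|\mu_n(S)-\ell(e)|$.

\smallskip\noindent\textbf{Step 2: Laying out the tree.} At each vertex $u$, take its longest edge
$e$. Put $e$ and the edges of $S_n(e)$ at $u$ on one side of $u$, and its remaining edges on the
other side. With the edge lengths, these choices determine positions $\widehat Z_{v,n}\in\R$ up to
translation and reflection. Return them, and set $\widehat X_{v,n}=\widehat Z_{v,n}\bmod1$.
\end{alg}

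Theorem~\ref{thm:recon} follows from the next lemma by reducing modulo one.

\begin{lem}\label{lem:layout}
Almost surely, there are isometries $\phi_n$ of $\R$ such that
$\max_{v\leq n}|\phi_n(\widehat Z_{v,n})-Z_v|\to0$. Algorithm~\ref{alg:layout} runs in $O(n^2)$
time.
\end{lem}

\begin{proof}
\textsc{Correctness.} Almost surely, for all large $n$, the fraction of $X_1,\dots,X_n$ in every
arc is within $n^{-1/3}$ of its length. This follows from Hoeffding's inequality for arcs with ends
on a grid of mesh $1/n$, and the Borel--Cantelli lemma. Hence $\mu_n(S)-\mu(S)\to0$ uniformly over
$S\subseteq E_n(e)$.

Fix $e$. Only finitely many edges exceed any given positive length, so each edge of $E(e)$ belongs
to $E_n(e)$ for all large $n$. The set $S(e)\cap E_n(e)$ is admissible, and by~\eqref{eq:tiling}
its value of $\mu_n$ tends to $\ell(e)$. By minimality, $\mu(S_n(e))\to\ell(e)$. Every subsequence
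of $S_n(e)$ has a further subsequence converging edge by edge to some $S\subseteq E(e)$. This limit
is admissible, and $\mu(S)=\ell(e)$ by dominated convergence, since $\sum_f|A_f|\leq1$.
Lemma~\ref{lem:unique} gives $S=S(e)$. Thus $S_n(e)\to S(e)$ edge by edge.

Fix $m$. The longest edge at each vertex of $T_m$ eventually stops changing. So for all large $n$,
Step 2 correctly divides the edges of $T_m$ at each vertex into two sides. After an isometry, the
layout then agrees with $Z$ on $T_m$. By Lemma~\ref{lem:gap}(ii), every other vertex is joined to
$T_m$ by a path no longer than the longest gap of $T_m$. Its position is therefore wrong by at most
twice that length, which tends to zero as $m\to\infty$.

\textsc{Runtime.} One traversal finds all subtree sizes. After the edges are sorted, each $E_n(e)$
is found in $O(n)$ time. It has $O(\sqrt n)$ subsets, and each is checked in $O(\log^2n)$ time.
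Step 2 is one more traversal.
\end{proof}

\subsection{An optimal confidence set}
It remains to show that the best guesses for the root depend only on a finite, recognizable part
of the uncovered path. In the notation of Definition~\ref{def:orders}, write
$\ell_h=x_{h+1}-x_h$.

\begin{defn}[Sealed subpath]
A subpath $[i,j]$ with $0<i<j<N$ and $g=g(i,j)>0$ is \emph{sealed} if
\[
 \min\{\ell_i,\ell_{j-1}\}>4g/5\qquad\text{and}\qquad\min\{\ell_{i-1},\ell_j\}>g/5 .
\]
\end{defn}

This definition involves only edge lengths, so it makes sense for any path in the metric setting.

\begin{lem}\label{lem:sealed}
If $[i,j]$ is sealed, then every valid growth order passes through $[i,j]$. Almost surely, the
uncovered path of $T_\infty$ has a sealed subpath.
\end{lem}

\begin{proof}
If $j+1$ precedes $i$ in a growth order, then $i$ is added on the left by the edge of length
$\ell_i$. The gap left afterwards is at most $g-\ell_j<4g/5<\ell_i$, so the order is not valid.
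Symmetrically, $i-1$ cannot precede $j$. A valid order therefore starts in $[i,j]$ and reaches both
$i$ and $j$ before it reaches $i-1$ or $j+1$.

Almost surely, some four consecutive steps extend the uncovered path left, right, left and right,
each taking a fraction between $0.45$ and $0.5$ of the outer gap. Let $[i,j]$ be the path after the
second of these steps. Then $\ell_i$ and $\ell_{j-1}$ exceed $9g/11$, while $\ell_{i-1}$ and
$\ell_j$ exceed $0.225g$. So $[i,j]$ is sealed.
\end{proof}

The true growth order is valid, so the sealed subpaths of the uncovered path are nested. Let $P_*$
be the smallest one, and let $g_*$ be its value of $g$.

\begin{alg}\label{alg:metric}
The input is $K$ and $T_n^\circ$ with its edge lengths.

\smallskip\noindent\textbf{Step 1: Finding a sealed subpath.} Run Algorithm~\ref{alg:layout}, and
let $\widehat\U_n$ be the path in the tree between the leftmost and rightmost vertices of the
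layout. Among its sealed subpaths, choose one with the largest $g$. If there is none, return the
empty set.

\smallskip\noindent\textbf{Step 2: Ranking its vertices.} Compute $\Lambda$ for the chosen subpath,
viewed as a path on its own. Return the $K$ vertices with largest $\Lambda$, breaking ties
uniformly at random, or all its vertices if there are fewer than $K$.
\end{alg}

\begin{proof}[Proof of Theorem~\ref{thm:metric}]
\textsc{Correctness.} We first show that, almost surely, Step 1 chooses $P_*$ for all large $n$.
Take $m$ such that $T_m$ contains every edge longer than $g_*/5$. By Lemma~\ref{lem:layout}, the
true positions $Z$ of the two ends of $\widehat\U_n$ tend to $0$ and $1$. For large $n$ they lie in
the outer gap of $T_m$, on opposite sides of $\beta_*$. Lemma~\ref{lem:gap}(i) then shows that
$\widehat\U_n\cap T_m=\U_m$.

The two edges flanking a sealed subpath with $g\geq g_*$ are longer than $g_*/5$. They lie in
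$T_m$, and so does the path between them. Hence $\widehat\U_n$ and the true uncovered path have the
same sealed subpaths with $g\geq g_*$. The only one is $P_*$.

By dominated convergence, the error probability of the algorithm tends to the error probability
$q$ of Step 2 applied to $P_*$. A metric algorithm is also an embedded algorithm, so $q\geq p_K$.

For the reverse inequality, suppose that $Y_N$ has a sealed subpath. Then its smallest one is
$P_*$. By Lemma~\ref{lem:sealed}, the function $\Lambda$ of $Y_N$ vanishes outside $P_*$, and on
$P_*$ it is a positive constant times the function $\Lambda$ of $P_*$. So in this case Step 2 makes
the best $K$ guesses given $Y_N$. With Lemma~\ref{lem:genie}, this gives
\[
 q\leq p_{K,N}+\P\{Y_N\text{ has no sealed subpath}\}
 \leq p_K+\P\{Y_N\text{ has no sealed subpath}\}.
\]
The last probability tends to zero as $N\to\infty$, by Lemma~\ref{lem:sealed}. Hence $q=p_K$.

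\textsc{Confidence set size.} At most $K$ vertices are returned. The infimum defining $p_K$ is
thus attained by a metric algorithm, and
$\Kmet(\e)=\Kemb(\e)=\min\{K:p_K\leq\e\}$.

\textsc{Runtime.} There are $O(n^2)$ subpaths, and prefix sums let us test each in constant time.
The recursion for $V$ in the proof of Claim~\ref{claim:shuffle}, with invalid steps omitted,
computes all values of $\Lambda$ in $O(n^2)$ time.
\end{proof}

\section{Conclusion and open questions}\label{sec:open}

For the nearest neighbor tree on the circle, we have shown that embedded and metric root finding
have the same optimal error $p_K$ with $K$ candidates, and that $p_K$ is of order
$\pi^K/((K+1)!\sqrt K)$. Our two bounds on $p_K$ differ by a constant factor.

\medskip\noindent\textbf{Question 1.} Does $p_K/a_K$ converge as $K\to\infty$, and to what limit?

\medskip\noindent\textbf{Edge lengths in small trees.} Algorithm~\ref{alg:layout} needs enough
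vertices to estimate arc lengths accurately, whereas Algorithm~\ref{alg:embedded} works for
every~$n$.

\medskip\noindent\textbf{Question 2.} Is there a metric algorithm that returns
$O(\log(1/\e)/\log\log(1/\e))$ vertices and has error at most $\e$ for every $n$?

\medskip\noindent\textbf{Edge lengths in higher dimensions.} The identity~\eqref{eq:tiling} holds
because distance and volume coincide on the circle. We know of no substitute for it when $d\geq2$.

\medskip\noindent\textbf{Question 3.} For $d\geq2$, do the edge lengths of the nearest neighbor
tree on the $d$-dimensional torus determine its embedding as $n\to\infty$?

\end{document}
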